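\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Sep}{Sep}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}
\DeclareMathOperator{\avg}{avg}

\title{Geometric Decay of Clique Effects Is the Threshold\\ for Nondegenerate Binary Knockoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoffs control the false discovery rate (FDR) of a variable selection, but they have power only if they differ from the original features. For binary features, the multivariate Bernoulli model allows clique effects of every order. In this paper we ask how fast these effects must fade with the order for nondegenerate exact knockoffs to be guaranteed in all dimensions. Suppose that each conditional log-odds is uniformly within $\omega(k)$ of a polynomial of degree $k$, for every $k$. We prove that the correlation between features and knockoffs can be kept away from one over this whole class if and only if $\omega$ decays geometrically. When $\omega(k)=Le^{-k/d}$, the best guaranteed gap is at least of order $d^{-3}$ and at most of order $d^{-1}$. The lower bound is achieved by an exact sampler for $p$ features that makes $O(p^2)$ function evaluations in expectation. It needs no sparse graph, no weak dependence and no summability of the effects. For the converse we show that effects of order $k$ and strength $e^{-o(k)}$ can force every exact knockoff to copy almost all of the features.
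\end{abstract}

\section{Introduction}
Selecting the features that matter for a response, with a guarantee on the fraction of false selections, is a basic task in regression. The knockoff filter \citep{barber15,candes18} does this by comparing each feature with a synthetic copy. The copy $\tilde X=X$ is always valid and never finds anything. So the first question about a feature distribution is whether it has valid knockoffs that stay away from $X$. For Gaussian features the covariance matrix decides this, and \citet{li21} describe covariance matrices under which fixed-X knockoffs fail.

\citet{xie18} study binary features from Ising models and from the multivariate Bernoulli model of \citet{dai13}. They specify the joint table of features and knockoffs through marginal and log-linear parameters. Their power theorem for the linear model assumes a compatibility condition on the second moments of $(X,\tilde X)$. This raises a question that precedes any construction: which clique effects allow \emph{some} knockoff to meet such a condition as the dimension grows? One might expect that weak effects of high order do no harm. We show that they can rule out every exact knockoff, and we find the rate of decay at which this stops.

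Existing exact constructions rely on a graph or on a given latent variable. The sampler of \citet{bates21} makes $O(p2^w)$ density evaluations on a graph of treewidth $w$. That paper and \citet{huang20} treat other sparse graphs by conditioning on a separating set. \citet{sesia19}, \citet{gimenez19} and \citet{berti21} use latent variables that are part of the model. The closest work to our construction is older. \citet{hajek87} show that a binary Markov random field on a graph of bounded degree is, under a mild assumption, another field corrupted by independent bit flips. \citet{newman87} relates this to the zeros of a partition function. The zero-free regions for interactions of higher order in \citet{gallavotti68}, \citet{neumann25} and \citet{barvinok26} require control of a sum, over all interactions containing a given variable, of their absolute sizes or Lipschitz constants. In our setting such sums can be unbounded.

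\textbf{Our contributions.} We measure the effects of high order by how well the conditional log-odds can be approximated by polynomials. We
\begin{enumerate}
\item construct exact knockoffs with a dimension-free eigenvalue bound whenever the approximation error decays geometrically, at any rate, and sample them with $O(p^2)$ evaluations (Theorem~\ref{thm:pos}),
\item derive FDR control and asymptotic power one, with no assumption on the augmented design or on the size of the selected set (Theorem~\ref{thm:power}),
\item give models with extremely weak effects for which all exact knockoffs are degenerate (Theorem~\ref{thm:neg}),
\item conclude that geometric decay is the exact threshold (Theorem~\ref{thm:main}).
\end{enumerate}

\section{Preliminaries}
\subsection{Model-X Knockoff}
Let $X\in\{0,1\}^p$ be the features and $Y$ the response.
\begin{definition}[\citealp{candes18}]
A vector $\tilde X$ is a knockoff of $X$ if it is independent of $Y$ given $X$, and exchanging $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$ for every $j$.
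\end{definition}

From $n$ independent observations one computes statistics $W_1,\dots,W_p$ such that exchanging the $j$th column with its knockoff changes the sign of $W_j$ and nothing else. The filter at level $q$ selects $\hat\cS=\{j:W_j\ge T\}$, where $T$ is the smallest $t$ among the nonzero $|W_j|$ with
\begin{equation}\label{eq:filter}
1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\},
\end{equation}
and $T=\infty$ if there is none. Its FDR is at most $q$ \citep{candes18}.

We measure the quality of a knockoff by its \emph{separation}
\[
\Sep(\tilde X)=\frac1p\sum_{j=1}^p\{1-\Corr(X_j,\tilde X_j)\}
=\frac1p\sum_{j=1}^p\frac{P(X_j\ne\tilde X_j)}{2\Var(X_j)} .
\]

\subsection{Multivariate Bernoulli Distribution}
Write $x^A=\prod_{j\in A}x_j$ and $|x|=\sum_jx_j$. Let $x^{(j)}$ be $x$ with its $j$th bit flipped. The symbols $\oplus$ and $\vee$ denote coordinatewise addition modulo two and maximum. Every function on $\{0,1\}^p$ has a unique expansion $v(x)=\sum_Av_Ax^A$, which defines its degree and extends it to $\C^p$. Let $\cP_k$ be the space of complex functions of degree at most $k$, and let $\|v\|$ be the maximum of $|v|$ on $\{0,1\}^p$.

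A multivariate Bernoulli model is a law $P(X=x)\propto e^{F(x)}$ with $F$ real. The coefficients $F_A$ are its clique effects, and the degree of $F$ is its \emph{order}. Order two is the Ising model. Put
\[
\ell_j(x)=\log\frac{P(X_j=1\mid X_{-j}=x_{-j})}{P(X_j=0\mid X_{-j}=x_{-j})},
\qquad
\err_k=\max_j\min_{Q\in\cP_k}\|\ell_j-Q\| .
\]
Thus $\err_k$ is the error of a logistic regression of one feature on the others with terms of degree up to $k$. It does not depend on the main effects, so rare features are allowed.

\begin{condition}\label{cond}
For some $L>0$ and some integer $d\ge1$, $\err_k\le Le^{-k/d}$ for all $k\ge0$.
\end{condition}

A model of order at most $d$ satisfies Condition~\ref{cond} whenever $L\ge e\cdot\err_0$. Its effects need not be summable. For example, let $(H_{ab})$ be an $N\times N$ Hadamard matrix and $F=N^{-3/2}x_0\sum_{a,b}H_{ab}x_ax'_b$. Then $\|\ell_j\|\le1$ for all $j$, while the absolute effects containing $x_0$ add up to $\sqrt N$. Condition~\ref{cond} also allows nonzero effects of every order up to $p$.

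\subsection{Two Inequalities}
We use two standard results. Let $\chi_A(x)=\prod_{j\in A}(1-2x_j)$, and let $\avg$ denote the uniform average over the cube. Bonami's inequality \citep[Chapter 9]{odonnell14} states that for real $c_A$ and integers $r\ge1$,
\begin{equation}\label{eq:bonami}
\Big\{\avg\Big(\sum_Ac_A\chi_A\Big)^{2r}\Big\}^{1/r}\le\sum_A(2r-1)^{|A|}c_A^2 .
\end{equation}
Gaussian concentration \citep[Theorem 5.6]{boucheron13} states that a $1$-Lipschitz function $N$ of a standard Gaussian vector satisfies
\begin{equation}\label{eq:gauss}
P(|N-\E N|>u)\le2e^{-u^2/2}.
\end{equation}
Integrating gives $\E|N-\E N|^{2r}\le2^{r+1}r!$, and hence
\begin{equation}\label{eq:gauss2}
\big|(\E N^{2r})^{1/2r}-\E N\big|\le2\sqrt{2r}\qquad\text{if }N\ge0.
\end{equation}

\section{Binary Knockoffs under Clique Effects}
\subsection{Exact Construction}\label{sec:construction}
Assume Condition~\ref{cond}, and set
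\[
D=3d,\qquad \varepsilon=10^{-8}e^{-9L}d^{-3}.
\]
For $i\ge0$ choose real $Q_{j,i}\in\cP_{iD}$ with $\|\ell_j-Q_{j,i}\|\le Le^{-3i}$. If the order is at most $d$, we can take $Q_{j,i}=\ell_j$ for all $i\ge1$. We create a latent vector $U$ given which the features are independent, and then redraw them. The construction has four steps.

\begin{itemize}
\item \textbf{Step 1:} Remove the main effects. Let $\theta_j$ be the constant $Q_{j,0}$, and put $f(x)=F(x)-\sum_j\theta_jx_j$.
\item \textbf{Step 2:} Define $\nu_0=e^f$ and, for $j=1,\dots,p$,
\[
\nu_j(x)=\frac{\nu_{j-1}(x)-\varepsilon\nu_{j-1}(x^{(j)})}{1-\varepsilon^2},
\qquad
R_j(x)=\frac{\nu_{j-1}(x^{(j)})}{\nu_{j-1}(x)} .
\]
\item \textbf{Step 3:} Start from $x=X$. For $j=1,\dots,p$, draw a fresh unbiased estimate $\hat R\in[\varepsilon,1/\varepsilon]$ of $R_j(x)$, and replace $x$ by $x^{(j)}$ with probability $\varepsilon(\hat R-\varepsilon)/(1-\varepsilon^2)$. Call the final vector $U$.
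\item \textbf{Step 4:} Draw $\tilde X_1,\dots,\tilde X_p$ independently, where $\tilde X_j=1$ has odds $e^{\theta_j}\varepsilon^{1-2U_j}$.
\end{itemize}

Step 2 inverts the bit-flip noise of \citet{hajek87}, and Step 4 is the conditional independence construction of \citet[Theorem 12]{berti21}. The functions $\nu_j$ are alternating sums of $2^j$ terms and are never computed. The work lies in showing that they are positive and in producing $\hat R$.

\subsection{Theoretical Results}
We count as one operation an evaluation of some $\ell_j$ or $Q_{j,i}$, an evaluation of an elementary function, an arithmetic operation, or a uniform random draw.

\begin{theorem}\label{thm:pos}
Under Condition~\ref{cond}, Steps 1--4 are well defined and can be carried out with $O(p^2)$ operations in expectation, where the constant is absolute. The output $\tilde X$ is an exact knockoff of $X$. All eigenvalues of the correlation matrix of $(X,\tilde X)$ are at least
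\[
\kappa=10^{-8}e^{-10L}d^{-3}.
\]
In particular $1-\Corr(X_j,\tilde X_j)\ge\kappa$ for every $j$.
\end{theorem}

The proof needs Lemmas~\ref{lem:bern}--\ref{lem:ratio}. They replace sums with signs by expectations with bounded weights. Say that a linear functional $\Phi$ on a space of functions has \emph{weight} $W$ if we can draw a random number $\psi$ with $|\psi|\le W$ and a random point $Z$ such that $\Phi(v)=\E[\psi\,v(Z)]$ for every $v$ in the space. Then $|\Phi(v)|\le W\max|v|$. An operator $K$ has weight $W$ if $v\mapsto Kv(x)$ has weight $W$ for every $x$. Weights multiply under composition.

Throughout, let
\[
a=\frac1{4D},\qquad \Lambda=e^{4L},\qquad
\mathcal E=\{y\in\C:|y|+|1-y|\le\cosh a\}.
\]
The ellipse $\mathcal E$ contains the discs $|y-\frac12|\le a/2$ and $|y|\le a^2/4$. Let $\Omega=\{(1,1),(0,1),(0,0)\}$, and let $\pi_y$ be the complex measure giving these three points the masses $y$, $-y$ and $1$. The first lemma is a randomized form of Bernstein's bound for a polynomial on an ellipse.

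\begin{lemma}\label{lem:bern}
(a) For $y\in\mathcal E^p$, the functional $v\mapsto v(y)$ has weight $e^{ak}$ on $\cP_k$.

(b) For $y\in\C$ with $|y|\le a^2/8$, integration against $\pi_y^{\otimes p}$ has weight $e^{ak}$ on the span of the functions on $\Omega^p$ that depend on at most $k$ coordinates.

Each draw takes $O(p)$ operations.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bern}]
For $y\in\mathcal E$ put
\[
b_y(\phi)=\frac12+\frac{\operatorname{Re}y-\frac12}{\cosh a}\cos\phi+\frac{\operatorname{Im}y}{\sinh a}\sin\phi .
\]
The semi-axes of $\mathcal E$ are $\frac12\cosh a$ and $\frac12\sinh a$, so $b_y(\phi)\in[0,1]$ for real $\phi$. Also $b_y(\ii a)=y$.

Let $\phi$ be Cauchy with scale $a$, so that $\E e^{\ii m\phi}=e^{-a|m|}$. Every trigonometric polynomial $\Gamma$ of degree at most $k$ satisfies
\begin{equation}\label{eq:cauchy}
\Gamma(\ii a)=e^{ak}\,\E\big[e^{\ii k\phi}\Gamma(\phi)\big],
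\end{equation}
as one checks for $e^{\ii m\phi}$ with $|m|\le k$.

For (a), let $\Gamma(\phi)$ be the mean of $v(Z)$ when the $Z_j$ are independent Bernoulli$(b_{y_j}(\phi))$. For (b), let $\Gamma(\phi)$ be the mean of the function when the $Z_j$ are independent and take the values $(1,1)$ and $(0,1)$ with probabilities $\frac12b_{2y}(\phi)$ and $\frac12b_{-2y}(\phi)$. In both cases $\Gamma$ has degree at most $k$, and $\Gamma(\ii a)$ is the required functional. Apply \eqref{eq:cauchy}.
\end{proof}

Call a real function $g$ on a cube \emph{admissible} if $\|g\|\le L$ and
\[
g=\sum_{i\ge1}g_i,\qquad g_i\in\cP_{iD},\qquad\sum_{i\ge1}3^i\|g_i\|\le4L.
\]
We then write $g^\tau=\sum_i\tau^ig_i$. For $|\tau|\le3$ we have $\|\exp g^\tau\|\le\Lambda$. The coefficient of $\tau^l$ in $\exp g^\tau$ lies in $\cP_{lD}$ and involves only $g_1,\dots,g_l$. The $j$th \emph{increment} of a function is its value at $x_j=1$ minus its value at $x_j=0$.

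In the next two lemmas, $f$ is any function on a cube $\{0,1\}^p$ whose increments $\delta_1,\dots,\delta_p$ are admissible, and
\[
z=-\varepsilon,\qquad\langle v\rangle=\sum_xz^{|x|}e^{f(x)}v(x).
\]
For integers $m,l\ge0$ put $m'=\max(m,1)$ and
\[
t=\frac{32\Lambda\varepsilon}{a^3},\qquad b_{m,l}=2(2t)^{m'}(3/4)^l,\qquad \bar b=\sum_{m,l\ge0}b_{m,l}.
\]
Since $32/a^3=55296\,d^3$, we have $t\le6\cdot10^{-4}e^{-5L}$, and therefore
\begin{equation}\label{eq:bbar}
\bar b\le48t\le0.03\,e^{-5L}.
\end{equation}

\begin{lemma}\label{lem:K}
There are linear operators $K_{m,l}$ with values in $\cP_{m+lD}$ such that, for all $v$,
\begin{equation}\label{eq:MM}
\langle v\rangle=v(0)\langle1\rangle+\langle Kv\rangle,\qquad K=\sum_{m,l\ge0}K_{m,l}.
\end{equation}
On $\cP_k$, the operator $K_{m,l}$ has weight $b_{m,l}\exp\{2ak-2a(m+lD)\}$, and a draw takes $O(p(l+1))$ operations.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
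\emph{The identity.} For $\zeta\in\{0,1\}^p$ let $\zeta_{<j}=(\zeta_1,\dots,\zeta_{j-1},0,\dots,0)$, and define
\[
c_j(x,\zeta,\tau)=(1-x_j)\exp\delta_j^\tau(x\vee\zeta_{<j}).
\]
Let $1_A$ be the indicator vector of $A$. By telescoping,
\[
\prod_{j\in A}c_j(x,1_A,1)=\mathbf 1\{x_j=0\text{ for all }j\in A\}\,e^{f(x\vee1_A)-f(x)}.
\]
Substituting $x\vee1_A$ for $x$ in the sum $\langle x^A\rangle$ gives $\langle x^A\rangle=z^{|A|}\langle\prod_{j\in A}c_j(\cdot,1_A,1)\rangle$. These are the Mayer--Montroll equations \citep[Chapter 4]{ruelle69}. Hence $\langle v\rangle=\langle\Psi v\rangle$, where
\[
\Psi v(x)=\sum_Av_Az^{|A|}\prod_{j\in A}c_j(x,1_A,1).
\]
We have no dimension-free bound on $\sum_A|v_A|$, so we express $\Psi v$ through the values of $v$.

Write a point of $\Omega^p$ as $(w,\zeta)$, with coordinates $(w_j,\zeta_j)$, and put
\begin{equation}\label{eq:G}
G(x,w,\zeta;\sigma,\tau)=v\Big(\big(w_j\big[\tfrac12+\sigma\{c_j(x,\zeta,\tau)-\tfrac12\}\big]\big)_{j\le p}\Big).
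\end{equation}
At $\sigma=\tau=1$ this is $\sum_Av_Aw^A\prod_{j\in A}c_j(x,\zeta,1)$. Integrate the term for $A$ against $\pi_z^{\otimes p}$. For $j\in A$, the factor $w_j$ forces $(w_j,\zeta_j)=(1,1)$, which has mass $z$. For $j\notin A$, the term does not involve $w_j$, and the marginal of $\zeta_j$ is the unit mass at $0$. Thus
\begin{equation}\label{eq:Psi}
\Psi v(x)=\int G(x,w,\zeta;1,1)\,d\pi_z^{\otimes p}.
\end{equation}
Let $G_{m,l}$ be the coefficient of $\sigma^m\tau^l$ in $G$. Define
\[
I_{m,l}(x;y)=\int G_{m,l}(x,w,\zeta)\,d\pi_y^{\otimes p},\qquad K_{m,l}v(x)=I_{m,l}(x;z)-I_{m,l}(x;0).
\]
The function $G$ is a polynomial in $\sigma$, and its series in $\tau$ converges absolutely for $|\tau|\le3$. Also $\pi_0^{\otimes p}$ is concentrated on $w=0$, where $G=v(0)$. So \eqref{eq:Psi} gives $\Psi v=v(0)+Kv$, which proves \eqref{eq:MM}.

\emph{Degrees.} Let $v\in\cP_k$, and let $\partial_B$ be the derivative in the variables of $B$. Since $v$ is affine in each variable,
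\[
G_{m,l}=\sum_{|B|=m}w^B(\partial_Bv)(w/2)\cdot[\tau^l]\prod_{j\in B}\{c_j(x,\zeta,\tau)-\tfrac12\},
\]
where $[\tau^l]$ extracts a coefficient. This has degree at most $k$ in $w$, at most $lD$ in $\zeta$, and at most $m+lD$ in $x$. In particular $K_{m,l}v\in\cP_{m+lD}$. Because of the factor $w^B$, the polynomial $y\mapsto I_{m,l}(x;y)$ is divisible by $y^m$.

\emph{Weights.} We compose four representations.
\begin{enumerate}
\item Let $y$ be uniform on the circle $|y|=a^2/8$, so that $|z/y|\le\frac12$. By the divisibility above and Cauchy's formula,
\[
K_{m,l}v(x)=\E\Big[\frac{(z/y)^{m'}}{1-z/y}\,I_{m,l}(x;y)\Big].
\]
The weight is $2(8\varepsilon/a^2)^{m'}$.
\item Lemma~\ref{lem:bern}(b) expresses $I_{m,l}(x;y)$ through $G_{m,l}$ at a random $(w,\zeta)$. The weight is $e^{a(k+lD)}$.
\item Let $\sigma$ and $\tau$ be independent and uniform on the circles of radii $a/(4\Lambda)$ and $3$. Then $G_{m,l}=\E[\sigma^{-m}\tau^{-l}G]$, with weight $(4\Lambda/a)^m3^{-l}$. Here we cut each series $\delta_j^\tau$ after $l$ terms. This changes neither $G_{m,l}$ nor the bound $|c_j|\le\Lambda$.
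\item Since $|c_j-\frac12|\le2\Lambda$, each argument of $v$ in \eqref{eq:G} is $0$ or is within $a/2$ of $\frac12$. Lemma~\ref{lem:bern}(a) expresses $G$ through one value of $v$ on the cube, with weight $e^{ak}$.
\end{enumerate}
These draws take $O(p(l+1))$ operations. The product of the weights is at most $2t^{m'}(e^{1/4}/3)^le^{2ak}$. Finally $e^{2a(m+lD)}\le2^{m'}e^{l/2}$ and $e^{3/4}/3<3/4$, which gives the stated weight.
\end{proof}

\begin{lemma}\label{lem:ratio}
We have $\langle1\rangle\ne0$. For admissible $g$, the ratio $\langle e^g\rangle/\langle1\rangle$ has an unbiased estimate that always lies in $[\frac12e^{-L},2e^L]$ and takes $O(p+1)$ operations in expectation.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
In a product $K_{m_J,l_J}\cdots K_{m_1,l_1}$, the exponential factors of Lemma~\ref{lem:K} telescope. So this product has weight $e^{2ak}\prod_ib_{m_i,l_i}$ on $\cP_k$. Taking $k=p$ gives $\|K^Jv\|\le e^{2ap}\,\bar b^J\|v\|$, which tends to zero geometrically. Iterating \eqref{eq:MM},
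\begin{equation}\label{eq:series}
\langle v\rangle=\langle1\rangle\sum_{J\ge0}K^Jv(0).
\end{equation}
If $v$ is the indicator of $0$, the left side is $e^{f(0)}$. Hence $\langle1\rangle\neq0$.

Write $e^g=\sum_{l\ge0}v_l$ with $v_l=[\tau^l]\exp g^\tau\in\cP_{lD}$. Cauchy's formula on $|\tau|=3$ gives an unbiased estimate of $v_l(x)$ in $O(l+1)$ operations. Its modulus is at most $\Lambda3^{-l}\le\Lambda(3/4)^le^{-2alD}$. Therefore each term
\begin{equation}\label{eq:term}
K_{m_J,l_J}\cdots K_{m_1,l_1}v_{l_0}(0),\qquad J\ge1,
\end{equation}
has an unbiased estimate of modulus at most $\Lambda(3/4)^{l_0}\prod_ib_{m_i,l_i}$. By \eqref{eq:series}, these terms add up to $\langle e^g\rangle/\langle1\rangle-e^{g(0)}$.

We sample one term at random, as in the method of von Neumann and Ulam \citep{forsythe50}. Independently, draw $J\ge1$ with probability $(1-\bar b)\bar b^{J-1}$, draw $l_0$ with probability $\frac14(3/4)^{l_0}$, and draw each pair $(m_i,l_i)$ with probability $b_{m_i,l_i}/\bar b$. Estimate \eqref{eq:term} and divide by the probability of the chosen indices. By \eqref{eq:bbar}, the result has modulus at most
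\[
\frac{4\Lambda\bar b}{1-\bar b}\le\tfrac12e^{-L}.
\]
The target is real, so we take the real part and add $e^{g(0)}\in[e^{-L},e^L]$. The cost is as stated because $\E J\le2$ and $\E l_i=3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
The function $f$ of Step 1 has increments $\ell_j-\theta_j=\sum_{i\ge1}(Q_{j,i}-Q_{j,i-1})$. They are admissible, because $\|\ell_j-\theta_j\|\le L$ and
\[
\sum_{i\ge1}3^i\|Q_{j,i}-Q_{j,i-1}\|\le\frac{3(1+e^{-3})}{1-3e^{-3}}L\le4L.
\]
Admissibility is preserved under a change of sign and under flipping or fixing coordinates.

Fix $x$ and $j$. With $y$ ranging over $\{0,1\}^{j-1}\times\{0\}^{p-j+1}$,
\[
\nu_{j-1}(x)=(1-\varepsilon^2)^{1-j}\sum_y(-\varepsilon)^{|y|}e^{f(x\oplus y)}.
\]
Apply Lemma~\ref{lem:ratio} on this cube to the function $y\mapsto f(x\oplus y)$, with $g(y)=f(x^{(j)}\oplus y)-f(x\oplus y)$. It shows that $\nu_{j-1}(x)\ne0$. It also gives an unbiased estimate of $R_j(x)$ with values in $[\frac12e^{-L},2e^L]\subset(\varepsilon,1/\varepsilon)$. Hence $R_j<1/\varepsilon$, and $\nu_j=\nu_{j-1}(1-\varepsilon R_j)/(1-\varepsilon^2)$ is positive by induction. So Step 3 is well defined and takes $O(p^2)$ operations in expectation.

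Since $\hat R$ is unbiased, the $j$th flip has probability $\varepsilon\nu_j(x^{(j)})/\nu_{j-1}(x)$. Since $\nu_{j-1}(x)=\nu_j(x)+\varepsilon\nu_j(x^{(j)})$, no flip has probability $\nu_j(x)/\nu_{j-1}(x)$. Multiplying along the unique path from $x$ to $u$ gives
\[
P(U=u\mid X=x)=\varepsilon^{|x\oplus u|}\nu_p(u)e^{-f(x)},
\]
and so
\[
P(X=x,U=u)\propto\nu_p(u)\prod_je^{\theta_jx_j}\varepsilon^{|x_j-u_j|}.
\]
Given $U$, the $X_j$ are therefore independent with the odds used in Step 4. Thus all $2p$ coordinates of $(X,\tilde X)$ are independent given $U$, and $X_j$ and $\tilde X_j$ have the same conditional law. The response was not used, so $\tilde X$ is a knockoff.

Let $V(s)=e^s/(1+e^s)^2$ be the variance of a bit with log-odds $s$. Then $|(\log V)'|\le1$. The log-odds of $X_j$ given $U$ is $\theta_j\pm\log\varepsilon$, and its marginal log-odds is within $L$ of $\theta_j$. Hence
\[
\Var(X_j\mid U)\ge\varepsilon e^{-L}\Var(X_j)=\kappa\Var(X_j).
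\]
The matrix $\Cov(X,\tilde X)$ of all $2p$ coordinates dominates the mean of their conditional covariance matrix, which is diagonal. This proves the eigenvalue bound.
\end{proof}

We now turn to selection. Consider the linear model $Y=X\beta+\xi$, where the errors are independent of the features, centered, and sub-Gaussian with a fixed parameter. Let $\cS$ be the support of $\beta$, $s=|\cS|$ and $\beta_{\min}=\min_{j\in\cS}|\beta_j|$. Let $\mathbf X^*$ be the $n\times2p$ matrix of features and knockoffs. Let $\hat\beta$ minimize $\frac1{2n}\|\mathbf Y-\mathbf X^*b\|_2^2+\lambda\|b\|_1$, taking the solution of least Euclidean norm, and put $W_j=|\hat\beta_j|-|\hat\beta_{j+p}|$. Here $\lambda=C\sqrt{(\log p)/n}$ for a sufficiently large constant $C$.

Put $\varphi=\kappa\min_j\Var(X_j)$. By Theorem~\ref{thm:pos}, the second moment matrix $\Sigma_0$ of $(X,\tilde X)$ satisfies $\Sigma_0\succeq\varphi I$. This implies the compatibility condition that \citet{xie18} assume as their Condition 4. The rest of the argument is a short version of theirs and of that in \citet{fan20}.

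\begin{theorem}\label{thm:power}
Assume Condition~\ref{cond} and use the knockoffs of Section~\ref{sec:construction}. The FDR is at most $q$, whatever the law of $Y$ given $X$. In the linear model, if $p\to\infty$, $s\to\infty$, $s\lambda/\varphi\to0$ and $\varphi\beta_{\min}/\lambda\to\infty$, then $|\hat\cS\cap\cS|/s\to1$ in probability.
\end{theorem}

\begin{proof}
The FDR bound holds because the knockoffs are exact. Let $\hat\Sigma=\mathbf X^{*T}\mathbf X^*/n$. By sub-Gaussian tail bounds, with probability tending to one, $\|\mathbf X^{*T}\xi/n\|_\infty\le\lambda/2$ and all entries of $\hat\Sigma-\Sigma_0$ have modulus at most $\lambda$. On this event, $\Delta=\hat\beta-(\beta,0)$ satisfies the basic inequality
\[
\Delta^T\hat\Sigma\Delta\le3\lambda\|\Delta_\cS\|_1-\lambda\|\Delta_{\cS^c}\|_1.
\]
Hence $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$ and $\{\varphi/(16s)-\lambda\}\|\Delta\|_1^2\le3\lambda\|\Delta\|_1$. Eventually, then, $\|\Delta\|_1\le96s\lambda/\varphi=o(s\beta_{\min})$.

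We have $W_j\ge|\beta_j|-|\Delta_j|-|\Delta_{j+p}|$. So only $o(s)$ indices have $W_j\le-\beta_{\min}/2$, and only $o(s)$ indices in $\cS$ have $W_j<\beta_{\min}/2$. Thus \eqref{eq:filter} eventually holds at $t=\beta_{\min}/2$, and every $j$ with $W_j\ge\beta_{\min}/2$ is selected.
\end{proof}

\subsection{Weak Effects of High Order}
The next result applies to all exact knockoffs, however they are computed. The strength $\eta$ of the effects enters only through its logarithm.

\begin{theorem}\label{thm:neg}
Let $h\ge1$ be an integer, let $0<\eta\le1$, and put $r=\lceil(350h^2/\eta)^2\rceil$ and $M=4hr$. For every multiple $p$ of $M$, there is a model of order at most $2h$, with $P(X_j=1)=\frac12$ and $\|\ell_j\|\le\eta$ for all $j$, such that every knockoff satisfies
\[
\Sep(\tilde X)\le\frac{17\log M}{h}=O\Big(\frac{\log(2h/\eta)}h\Big).
\]
\end{theorem}

Put $\alpha=8(\log M)/h$. We may assume $\alpha<1$, since $\Sep\le2$ always. A \emph{subcube} is obtained by fixing some coordinates, and its dimension is the number of free ones. Let $\mu^{2r}=(2r-1)!!$ be the $2r$th moment of a standard normal variable. Then $\mu\ge1$, and $\mu^2\ge r/e$ because $(2r-1)!!\ge r!$.

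We need a polynomial with nearly the same high moment on every large subcube. We take the random polynomial of \citet{derrida81} and use concentration of a norm, as in the proof of Dvoretzky's theorem by \citet{milman71}.

\begin{lemma}\label{lem:H}
There is a real linear combination $H$ of the $\chi_A$ with $|A|=h$, on $\{0,1\}^M$, such that
\begin{enumerate}
\item[(a)] $|H(x)|\le2\sqrt M$ and $|H(x)-H(x^{(j)})|\le4\sqrt h$ for all $x$ and $j$,
\item[(b)] $\avg H^2\le4$,
\item[(c)] the average of $H^{2r}$ over any subcube of dimension at least $\alpha M$ lies in $[\frac12\mu^{2r},2\mu^{2r}]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $H_\gamma=\binom Mh^{-1/2}\sum_{|A|=h}\gamma_A\chi_A$, where $\gamma$ is a standard Gaussian vector. Then $H_\gamma(x)$ has variance $1$, and $H_\gamma(x)-H_\gamma(x^{(j)})$ has variance $4h/M$. So (a) fails with probability at most $2(M+1)2^Me^{-2M}$. By Markov's inequality, (b) fails with probability at most $\frac14$.

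Fix a subcube whose set $\mathcal F$ of free coordinates has size at least $\alpha M$. Let $N(\gamma)$ be the $L^{2r}$ norm of $H_\gamma$ under the uniform law on this subcube. It is a seminorm of $\gamma$, and we claim that
\begin{equation}\label{eq:lip}
N(\gamma)\le M^{-2}\|\gamma\|_2 .
\end{equation}
For $B\subset\mathcal F$, let $\rho(B)$ be the probability that a uniform $h$-subset $A$ has $A\cap\mathcal F=B$. By Cauchy--Schwarz, the coefficient $c_B$ of $\chi_B$ in the restriction of $H_\gamma$ satisfies
\[
c_B^2\le\rho(B)\sum_{A:\,A\cap\mathcal F=B}\gamma_A^2 .
\]
Let $b=|B|\le h$. The set $A$ contains $B$ with probability at most $(h/M)^b$. Given this, its other elements avoid $\mathcal F$ with probability at most
\[
\Big\{\frac{(1-\alpha)M}{M-h}\Big\}^{h-b}\le(1-\alpha/2)^{h-b}.
\]
Here we used $h\le\alpha M/2$, which holds because $M\ge h^2$. Since $2rh/M=\frac12$,
\[
(2r-1)^b\rho(B)\le2^{-b}(1-\alpha/2)^{h-b}\le e^{-\alpha h/2}=M^{-4}.
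\]
Now \eqref{eq:bonami} gives \eqref{eq:lip}. In particular $N$ is $M^{-2}$-Lipschitz.

Each $H_\gamma(x)$ is standard normal, so $\E N^{2r}=\mu^{2r}$. By \eqref{eq:gauss} and \eqref{eq:gauss2}, outside an event of probability $2e^{-2M}$,
\[
|N-\mu|\le M^{-2}\big(2\sqrt M+2\sqrt{2r}\big)\le4M^{-3/2}\le\frac1M\le\frac{\mu}{4r}.
\]
This implies $\frac12\mu^{2r}\le N^{2r}\le2\mu^{2r}$. There are $3^M$ subcubes. The total probability of failure is at most $\frac14+2e^{-2M}\{3^M+(M+1)2^M\}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
It is enough to treat $p=M$. For larger $p$ we take independent blocks, and note that a knockoff restricted to a block is a knockoff of that block.

Take $H$ from Lemma~\ref{lem:H} and set
\[
P(X=x)\propto e^{-\vartheta H(x)^2},\qquad\vartheta=\frac{\eta}{16\sqrt{hM}}=\frac{\eta}{32h\sqrt r}.
\]
The order is at most $2h$. Flipping all bits preserves $H^2$, so $P(X_j=1)=\frac12$. By (a), $\|\ell_j\|\le\vartheta\cdot4\sqrt M\cdot4\sqrt h=\eta$.

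We bound $\E H(X)^{2r}$ in two ways. By (b) and Jensen's inequality, $\avg e^{-\vartheta H^2}\ge e^{-4\vartheta}\ge\frac12$. Moreover $\vartheta\mu^2/4\ge\eta\sqrt r/(128eh)\ge h$. Split according to whether $|H|\le\mu/2$, and apply (c) to the whole cube. This gives
\begin{equation}\label{eq:upper}
\E H(X)^{2r}\le2\big(4^{-r}\mu^{2r}+2e^{-h}\mu^{2r}\big)\le6e^{-h}\mu^{2r}.
\end{equation}

Now let $\tilde X$ be any knockoff, and let $\mathcal F=\{j:X_j\ne\tilde X_j\}$. Condition on $\mathcal F$ and on the values $X_j$ for $j\notin\mathcal F$. Exchanging $X_j$ with $\tilde X_j$ preserves this information, and for $j\in\mathcal F$ it flips $X_j$. So $X$ is conditionally uniform on a subcube with free set $\mathcal F$. By (c),
\[
\E H(X)^{2r}\ge\tfrac12\mu^{2r}P(|\mathcal F|\ge\alpha M).
\]
With \eqref{eq:upper}, this gives $P(|\mathcal F|\ge\alpha M)\le12e^{-h}$. Therefore
\[
\Sep(\tilde X)=\frac{2\E|\mathcal F|}{M}\le2\alpha+24e^{-h}\le\frac{17\log M}h,
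\]
since $24he^{-h}<9<\log M$.
\end{proof}

Two choices with $p=M$ show what the theorem means. With $\eta=e^{-\sqrt h}$, the order is $O(\log^2p)$ and all conditional probabilities are within $p^{-1/2+o(1)}$ of $\frac12$. Yet every knockoff has separation $O(1/\log p)$.

With $\eta=1/h$, the separation is $O(p^{-1/7}\log p)$. The expected fraction of columns that differ from their knockoffs in even one of $n$ rows is at most $n\Sep(\tilde X)/2$. A column equal to its knockoff has $W_j=0$ for any nonrandomized statistic. So if $n\le p^{1/8}$ and the support is placed uniformly at random, the expected power of the filter tends to zero, however large the signals are.

\subsection{The Threshold}
Let $\omega=(\omega(k))_{k\ge0}$ be a nonincreasing sequence of nonnegative numbers. The separation that can be guaranteed under this rate of decay is
\[
S(\omega)=\inf\ \sup_{\tilde X}\ \Sep(\tilde X).
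\]
The infimum is over all $p$ and all models with $\err_k\le\omega(k)$ for every $k$. The supremum is over all knockoffs of the model.

\begin{theorem}\label{thm:main}
We have $S(\omega)>0$ if and only if $\limsup_k\omega(k)^{1/k}<1$. For $\omega(k)=Le^{-k/d}$, with any $L>0$ and any integer $d\ge1$,
\[
\frac{10^{-8}e^{-10L}}{d^3}\le S(\omega)\le\frac{68}{d}.
\]
\end{theorem}

\begin{proof}
If the upper limit is below one, then $\omega(k)\le Le^{-k/d}$ for some $L$ and $d$. Theorem~\ref{thm:pos} gives $S(\omega)\ge\kappa$, which is also the stated lower bound.

For the other direction, take $k\ge2$ with $\omega(k)>0$. Apply Theorem~\ref{thm:neg} with $h=\lfloor k/2\rfloor$ and $\eta_k=\min\{1,\omega(k)\}$. The resulting model has $\err_i\le\eta_k\le\omega(i)$ for $i\le k$, and $\err_i=0$ for $i>k$. Since $\log M=2\log(1/\eta_k)+O(\log k)$,
\[
S(\omega)\le\frac{34\log(1/\eta_k)+O(\log k)}{\lfloor k/2\rfloor}.
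\]
If the upper limit is one, then $\log(1/\eta_k)=o(k)$ along a subsequence, and so $S(\omega)=0$. If $\omega(k)=Le^{-k/d}$, the right side tends to $68/d$.
\end{proof}

\section{Conclusions and Discussions}
We have determined which rates of decay of clique effects guarantee nondegenerate exact knockoffs for binary features. Every geometric rate is enough, and no slower rate is. The upper bound $68/d$ does not depend on $L$. Thus making all effects weaker by a constant factor cannot make up for slow decay.

Theorem~\ref{thm:main} concerns classes of models, and a particular model with slow decay may still have good knockoffs. For instance, $2^{-p}(1+\frac12\chi_{\{1,\dots,p\}})$ is a mixture that gives weight $\frac12$ to the uniform law. Redrawing all bits in that component gives a knockoff with separation $\frac12$.

Some limitations remain. The exponent of $d$ is only located between $1$ and $3$, and we do not know its value. The constants in Theorem~\ref{thm:pos} were chosen to keep the proof short and are too small for practical use, so we report no simulations. Finally, the sampler assumes that the conditional log-odds and their approximants are known.

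\end{document}
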